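\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vin}{\mathrm{in}}
\newcommand{\vmid}{\mathrm{mid}}
\newcommand{\vout}{\mathrm{out}}

\title{The Limits of Communication Acceleration\\ on Randomized Gossip Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a fixed graph with inverse spectral gap $\chi$, momentum reduces the cost of gossip from $\chi$ to $\sqrt\chi$ rounds. Recent decentralized training methods also redraw the graph at random in every round. The known obstructions to acceleration on changing graphs use an adversary, which leaves open whether independent sampling restores it. We show that in the worst case it does not. For every large $\chi$, we construct a bounded-degree graph with inverse gap at most $\chi$, on quasi-polynomially many workers, and a distribution over its relabelings. Under independent draws, information needs $\Omega(\chi/\log\chi)$ rounds to cross between two constant fractions of the workers. We prove a matching upper bound for every distribution of graphs with inverse gap at most $\chi$, so the worst-case crossing time is $\Theta(\chi/\log\chi)$. More generally, suppose that each sampled Laplacian is also at most $\nu$ times its mean. In the worst case over such distributions and over the number of workers, averaging to accuracy $\varepsilon$ takes $\Omega(\sqrt{\chi\nu}\log(1/\varepsilon)/\log(2\nu))$ rounds for every protocol. A known momentum method attains this up to the factor $\log(2\nu)$. For first-order span methods on heterogeneous strongly convex objectives, we obtain a lower bound within a factor $\log\chi$ of the optimal complexity on adversarial networks.
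\end{abstract}

\section{Introduction}

The cost of decentralized training depends on how quickly workers can agree on an average. This speed is usually measured by the inverse spectral gap $\chi$ of the communication graph. Plain gossip needs order $\chi$ rounds to reduce the disagreement by a constant factor. On a fixed graph, momentum needs order $\sqrt\chi$ rounds, which is optimal \cite{scaman}.

Cagnasso, Belilovsky and Oyallon \cite{gasloc} bring this idea to language model pre-training. Their method, GASLoC, interprets the outer momentum of DiLoCo \cite{diloco} as communication acceleration. It also chooses fresh peers in every round through a random permutation. Their convergence statement treats the two mechanisms separately: it uses momentum on a fixed graph, and no momentum for uniformly random peers. They also suggest sampling peers within a restricted topology, where $\chi$ can be large and both mechanisms would be wanted at once. This raises a basic question:
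\begin{quote}
\emph{If the graphs are drawn independently from one distribution, and each has inverse gap at most $\chi$, can the workers average in about $\sqrt\chi$ rounds?}
\end{quote}

It matters that every sample is well connected. A bound on the gap of the mean Laplacian alone would allow a network that is switched on once every $\chi$ rounds.

There is reason to expect a positive answer. The $\Omega(\chi)$ lower bound for changing graphs \cite{kovalev} uses a star whose center cycles through $\Theta(\chi)$ workers. Each center learns a message and is replaced before it can pass the message on. If the centers are drawn independently, one of them repeats after $O(\sqrt\chi)$ rounds, and the message reaches everyone. Randomizing this hard instance thus gives exactly the accelerated scale.

We show that the answer is nevertheless negative, and we determine what independence does provide. Table~\ref{tab:main} summarizes the result.

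\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Sequence of graphs & Worst-case crossing time & Source\\
\midrule
Fixed & $\Theta(\sqrt\chi)$ & \cite{scaman}\\
Independent and identically distributed & $\Theta(\chi/\log\chi)$ & Propositions \ref{prop:lower} and \ref{prop:upper}\\
Arbitrary & $\Theta(\chi)$ & \cite{kovalev}\\
\bottomrule
\end{tabular}
\caption{Rounds needed for information to pass from one constant fraction of the workers to another, when every graph has inverse gap at most $\chi$. The number of workers is unrestricted.}
\label{tab:main}
\end{table}

\paragraph{Contributions.}
\textbf{(a)} For every large $\chi$, we construct a distribution with crossing time $\Omega(\chi/\log\chi)$. Its samples are relabelings of one bounded-degree graph, so occasional bad samples are not the cause.
\textbf{(b)} We prove a matching upper bound for every distribution whose samples have inverse gap at most $\chi$ with probability at least $1/2$.
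\textbf{(c)} When each sample is also at most $\nu$ times the mean Laplacian, we determine the worst-case complexity of averaging up to a factor $\log(2\nu)$. It is attained by momentum, and it interpolates between $\sqrt\chi$ and $\chi$.
\textbf{(d)} For span methods and heterogeneous objectives of condition number $\kappa$, we extend the $\chi\sqrt\kappa\log(1/\varepsilon)$ lower bound from adversarial to independent graphs, losing a factor $\log\chi$.

\section{Related Work}

\paragraph{Fixed graphs.}
Scaman et al.\ \cite{scaman} established the optimal $\sqrt\chi$ dependence for smooth strongly convex problems. Kluger, Attia and Koren \cite{kluger} give recent near-optimal bounds for stochastic convex problems. The usual lower bound splits Nesterov's chain function between two distant groups of workers \cite{arjevani,scaman}. We use this reduction unchanged. Our contribution is the network to which it is applied.

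\paragraph{Time-varying graphs.}
Kovalev et al.\ \cite{kovalev} proved that $\chi\sqrt\kappa\log(1/\varepsilon)$ is the optimal communication complexity when an adversary chooses the graphs. Metelev et al.\ \cite{metelev1,metelev2} showed that an adversary can prevent acceleration while changing very few edges per round. The second of these papers is the closest to our question. For Markovian graphs, it proves an accelerated rate with an additional term that depends on the deviation of the samples from their mean. Its lower bound is for a deterministic sequence. Dvinskikh et al.\ \cite{dvinskikh} continue the study of acceleration on slowly varying networks. We know of no earlier lower bound that rules out acceleration for independent, identically distributed graphs that each satisfy the gap condition.

\paragraph{Randomized gossip.}
Randomized averaging was analyzed by Boyd et al.\ \cite{boyd}, and accelerated versions appear in \cite{loizou,even,dadao}. Their rates involve a second parameter besides the gap, such as an effective resistance. The momentum bound in Proposition~\ref{prop:avg}(ii) is of this known type and follows the analysis of \cite{gower,even}. Our lower bound shows that a second parameter is unavoidable, even when every sample is well connected.

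\paragraph{Spreading in random dynamic graphs.}
Dinitz et al.\ \cite{dinitz} showed that small random perturbations can substantially weaken adversarial lower bounds for flooding. Our logarithm comes from the multiple birthday problem \cite{klamkin}. Our upper bound combines two classical tools: the chain rule for relative entropy, and a logarithmic test function as in Moser's work \cite{moser}.

\section{Method}

\subsection{Independent communication graphs}

\paragraph{Notation.}
There are $n$ workers. Let $\pi=I-\frac1n\mathbf 1\mathbf 1^\top$. A \emph{gossip Laplacian} is a matrix
\[
\Lambda=\sum_{i<j}\omega_{ij}(e_i-e_j)(e_i-e_j)^\top,\qquad \omega_{ij}\ge0,\qquad \Lambda\preceq I .
\]
Workers $i$ and $j$ are neighbors if $\omega_{ij}>0$. Round $t$ uses $\Lambda_t$, and the $\Lambda_t$ are independent with a common law. For $1\le\nu\le\chi$, let $\cD(\chi,\nu)$ be the class of laws, on any number of workers, such that almost surely
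\[
\Lambda\succeq\pi/\chi\qquad\text{and}\qquad \Lambda\preceq\nu\,\E\Lambda .
\]
The case $\nu=1$ is a fixed graph. For $\nu=\chi$ the second condition follows from the first, because $\Lambda\preceq\pi\preceq\chi\E\Lambda$. Logarithms are natural unless indicated, and $c,C$ denote positive absolute constants.

\paragraph{Protocols and crossing times.}
In each round, a worker may send its neighbors arbitrary functions of what it knew before that round. Our lower bounds allow unlimited messages and computation, shared randomness, and advance knowledge of all the graphs.

The \emph{flood} from a set $A$ starts at $S_0=A$. The set $S_t$ consists of $S_{t-1}$ and its neighbors in $\Lambda_t$. The \emph{crossing time} to a disjoint set $B$ is
\[
\tau(A,B)=\min\{t:S_t\cap B\ne\emptyset\}.
\]
Before this time, nothing held in $B$ depends on the inputs in $A$. Reversing the order of the first $t$ samples shows that $\Prob(\tau(A,B)\le t)=\Prob(\tau(B,A)\le t)$.

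\subsection{Well-connected graphs with slow crossing}\label{sec:relay}

\begin{proposition}\label{prop:lower}
There are absolute constants $\chi_0$ and $\Delta$ with the following property. Let $\chi\ge\chi_0$ and $1\le\nu\le\chi$, and let $R\ge3$ be an integer. There is a law in $\cD(\chi,\nu)$ on
\[
n\le2^R\sqrt{\chi/\nu}\,\exp\!\big(C\log^2(2\nu)\big)
\]
workers, and there are disjoint sets with $|A|\ge n/5$ and $|B|\ge2^{1-R}n/5$, such that
\[
\Prob\left(\tau(A,B)<cR\,\frac{\sqrt{\chi\nu}}{\log(2\nu)}\right)\le\frac1{16}.
\]
Each sample is $1/(2\Delta)$ times the Laplacian of $\sigma^hG$. Here $G$ is one unweighted graph of maximum degree at most $\Delta$, $\sigma$ is one permutation, and the exponent $h$ is random.
\end{proposition}

Taking $\nu=\chi$ and $R=3$ gives crossing time $\Omega(\chi/\log\chi)$ between two sets of at least $n/20$ workers. The parameter $R$ will be used for high accuracy. Appendix~\ref{app:lower} contains the proof. We describe the construction here.

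\paragraph{Lanes.}
Join two large groups of workers by $K$ disjoint lanes of $k$ hops, and open one random lane in each round. The open lane carries about a $1/K$ fraction of the workers, which limits the gap to order $1/(Kk^2)$. A message that stays in one lane must wait until that lane has been opened $k$ times. For $k\ge C\log K$, even the luckiest lane needs order $Kk$ rounds. The ratio of these two scales is $k$, a logarithm.

The difficulty is that the closed lanes must remain connected. Attaching them directly to the groups would let a message bypass the lanes. We therefore attach every lane vertex through a smaller copy of the whole construction. Placing two such stages in series doubles the delay, while the inverse gap grows only by an additive term.

\paragraph{Relays.}
We first work with weighted networks. Each vertex has a mass $\mu(v)$, each edge has a conductance $c_{uv}$, and the energy of a function is $\cE(f)=\sum_{uv}c_{uv}(f(u)-f(v))^2$. \emph{Scaling} by $b$ multiplies all masses and conductances by $b$.

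A \emph{relay} is a family of networks $\cN(h)$, $h\in\mathbb Z$, with common vertices and masses and two terminals $\vin$ and $\vout$. The terminal $\vout$ has mass $1$. The terminal $\vin$ is assigned no mass, as it will be identified with another vertex. Fix $J\ge0$ and set
\[
k=2J+13,\qquad K_j=2^{j+3},\qquad \eta_j=\frac1{8kK_j}.
\]
\begin{itemize}
\item $\cN_0(h)$ is a fixed path from $\vin$ to $\vout$. It has $k$ edges of conductance $1/k$, and its inner vertices have mass $1/k$.
\item For $j<J$, $\cN_{j+1}(h)$ has a vertex $\vmid$ of mass $1/2$ and two \emph{stages}, one from $\vin$ to $\vmid$ and one from $\vmid$ to $\vout$.
\item A stage from $u$ to $v$ has $K_j$ lanes, indexed modulo $K_j$, with $k-1$ vertices each. Every lane vertex is the terminal $\vout$ of its own copy of $\cN_j(h)$, scaled by $\eta_j$. The terminal $\vin$ of that copy is identified with $u$.
\item Only lane $h\bmod K_j$ is open. Its vertices are joined, in a fixed order, into a path from $u$ to $v$ with $k$ edges of conductance $\eta_j$.
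\end{itemize}
The graph $G$ is obtained by chaining copies of $\cN_J(0)$ and replacing each vertex by an expander whose size is proportional to its mass.

\subsection{Independence always saves a logarithm}

The logarithm in Proposition~\ref{prop:lower} cannot be removed when $\nu=\chi$ and $R=3$.

\begin{proposition}\label{prop:upper}
Let $\chi\ge2$ and $\theta>0$. Suppose that the gossip Laplacians $\Lambda_t$ are independent and identically distributed, with $\Prob(\Lambda_t\succeq\pi/\chi)\ge1/2$. For any disjoint sets $A,B$ of at least $\theta n$ workers each,
\[
\Prob\left(\tau(A,B)>\left\lceil\frac{2000\,\chi}{\theta\log\chi}\right\rceil\right)\le\exp(-\chi^{1/4}).
\]
\end{proposition}

No bound on the number of workers or neighbors is needed. The proof, in Appendix~\ref{app:upper}, conditions on a slow crossing. This changes the law of a typical round very little. Under the conditioned law, the logarithm of a discounted probability of being informed varies by order $\log\chi$ between $A$ and $B$. Yet it has small energy on a typical sample, which contradicts the gap condition.

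\section{Consequences for Decentralized Algorithms}

\subsection{Averaging}

Worker $i$ starts with $x_i\in\mathbb R$ and outputs $\hat x_i$. Write $\bar x$ for the average input. A protocol has \emph{accuracy} $\varepsilon$ if $\E\sum_i(\hat x_i-\bar x)^2\le\varepsilon\|\pi x\|^2$ for every input $x$.

\begin{proposition}\label{prop:avg}
Let $\chi\ge\chi_0$, $1\le\nu\le\chi$ and $0<\varepsilon\le2^{-7}$.
\begin{enumerate}
\item[(i)] There is a law in $\cD(\chi,\nu)$, with $n$ depending on $\chi,\nu,\varepsilon$, on which every protocol of accuracy $\varepsilon$ uses at least
\[
c\,\frac{\sqrt{\chi\nu}}{\log(2\nu)}\log\frac1\varepsilon\quad\text{rounds}.
\]
\item[(ii)] Set $a=(\chi\nu)^{-1/2}$ and $x^0=z^0=x$. On every law in $\cD(\chi,\nu)$, the iteration
\[
y^t=\frac{x^t+az^t}{1+a},\qquad
x^{t+1}=y^t-\Lambda_{t+1}y^t,\qquad
z^{t+1}=(1-a)z^t+ay^t-\sqrt{\chi/\nu}\,\Lambda_{t+1}y^t
\]
has accuracy $\varepsilon$, with output $x^t$, after $\lceil\sqrt{\chi\nu}\log(2/\varepsilon)\rceil$ rounds.
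\end{enumerate}
\end{proposition}

Momentum, which sends one value per link and round, is therefore optimal on this class up to $\log(2\nu)$. When only the gap is constrained, no protocol improves on the worst-case bound $O(\chi\log(1/\varepsilon))$ of plain gossip by more than order $\log\chi$.

\subsection{Strongly convex optimization}

Worker $i$ now holds a function $f_i$ on $\ell^2$, and $x^\star$ minimizes $\frac1n\sum_if_i$. In a \emph{span method}, each worker starts from $0$. It may form linear combinations, evaluate $\nabla f_i$ at vectors it holds, and send such vectors to its neighbors. The number of local steps is unlimited.

\begin{proposition}\label{prop:opt}
Let $\chi\ge\chi_0$, $1\le\nu\le\chi$ and $\kappa>1$. Suppose that $m=\lfloor\sqrt{(\kappa-1)/160}\,\log(1/\varepsilon)\rfloor\ge1$. There are a law in $\cD(\chi,\nu)$ and $1$-strongly convex, $\kappa$-smooth quadratics $f_i$ with the following property. With probability at least $1-2^{-m}$, every vector held by a span method before time $cm\sqrt{\chi\nu}/\log(2\nu)$ satisfies $\|x-x^\star\|^2\ge\varepsilon\|x^\star\|^2$.
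\end{proposition}

For $\nu=\chi$ and $\kappa\ge2$, this is $\Omega(\chi\sqrt\kappa\log(1/\varepsilon)/\log\chi)$ rounds. It is within a factor $\log\chi$ of the optimal complexity against an adversary \cite{kovalev}. Appendix~\ref{app:alg} proves both propositions of this section.

\section{Conclusion}

Independent sampling does not preserve communication acceleration in general. Its worst-case crossing time is $\Theta(\chi/\log\chi)$, only a logarithm below that of an adversary. A guarantee that combines outer momentum with random peers must therefore use more than the gaps of the sampled graphs. The ratio $\nu$ is one such parameter, and $\sqrt{\chi\nu}$ is the right rate in terms of it, up to $\log(2\nu)$.

These are worst-case statements. They do not concern the uniformly random peers used in the experiments of \cite{gasloc}, and Proposition~\ref{prop:opt} uses different objectives at different workers. Proposition~\ref{prop:upper} bounds the first arrival in $B$ and does not give an averaging algorithm. Whether averaging itself can always save the factor $\log\chi$ remains open.

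\appendix

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

We use two lemmas, stated and proved at the end of this appendix. Lemma~\ref{lem:relay} shows that $\cN_J$ has Poincar\'e constant at most $D$ and, with high probability, delay at least $T$, where
\[
T=2^Jk,\qquad D=256\,kT .
\]
Lemma~\ref{lem:real} converts weighted networks into bounded-degree graphs.

\paragraph{Chaining relays.}
Fix an integer $N\ge1$. For $1\le i\le RN$, let $b_i=2^{-\lfloor(i-1)/N\rfloor}$. Take vertices $z_0,\dots,z_{RN}$, and join $z_{i-1}$ to $z_i$ by a copy of $\cN_J(h)$ scaled by $b_i$, with $\vin=z_{i-1}$ and $\vout=z_i$. Thus $\mu(z_i)=b_i$, and we set $\mu(z_0)=1$. All copies use the same $h$.

By Lemma~\ref{lem:relay}(i), the total mass is at most $1+2\sum_ib_i\le5N$. The same lemma and $b_{i+1}\le b_i$ give the conductance conditions of Lemma~\ref{lem:real}.

For a function $f$ on the chain, put $d_l=\sqrt{b_l}\,|f(z_l)-f(z_{l-1})|$. Lemma~\ref{lem:relay}(ii), which is invariant under scaling, gives $\sum_ld_l^2\le D\cE(f)$. Since $b_i/b_l\le2\cdot2^{-(i-l)/N}$ for $l<i$,
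\[
\sqrt{b_i}\,|f(z_{i-1})-f(z_0)|\le\sqrt2\sum_{l<i}2^{-(i-l)/(2N)}d_l .
\]
We have $\sum_{r\ge1}2^{-r/(2N)}\le2N/\log2$. Young's convolution inequality therefore yields
\[
\Big(\sum_i2b_i\,(f(z_{i-1})-f(z_0))^2\Big)^{1/2}\le6N\sqrt{D\cE(f)} .
\]
On copy $i$ without its entry terminal, write $f-f(z_0)=(f-f(z_{i-1}))+(f(z_{i-1})-f(z_0))$. This part of the chain has mass at most $2b_i$. The triangle inequality in $L^2(\mu)$ and Lemma~\ref{lem:relay}(ii) give
\begin{equation}\label{eq:chain}
\sum_v\mu(v)(f(v)-f(z_0))^2\le(1+6N)^2D\,\cE(f)\le49N^2D\,\cE(f).
\end{equation}

\paragraph{The distribution.}
Scale the chain by $M=2^Rk\prod_{j<J}\eta_j^{-1}$, which makes all masses and conductances integers. Let $G$ be a realization of the chain at $h=0$, in the sense of Lemma~\ref{lem:real}.

Apply the permutation of Lemma~\ref{lem:relay}(iii) in all copies at once. It preserves masses, so it lifts to a permutation $\sigma$ of the workers that maps clusters to clusters. Then $G_h=\sigma^hG$ is a realization of the chain at $h$. Draw $h$ uniformly from $\{0,\dots,2^{J+2}-1\}$, and let $\Lambda$ be the Laplacian of $G_h$ divided by $2\Delta$. Then $\Lambda\preceq I$.

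\paragraph{The two spectral conditions.}
Put $C_1=98\Delta C_0$, with $C_0$ from Lemma~\ref{lem:real}. That lemma and \eqref{eq:chain} give
\begin{equation}\label{eq:gap}
\Lambda\succeq\frac{\pi}{C_1N^2D}.
\end{equation}

Let $V_i$ be the workers of copy $i$, including both terminal clusters. Let $\cE_{h,i}$ be the energy of the part of $G_h$ that realizes this copy. For any $h,h'$, the degree bound and Lemmas~\ref{lem:relay}(ii) and~\ref{lem:real} give
\[
\cE_{h,i}(f)\le2\Delta\min_{\alpha\in\mathbb R}\sum_{x\in V_i}(f(x)-\alpha)^2\le2\Delta C_0D\,\cE_{h',i}(f).
\]
Every edge belongs to one or two of these parts. Summing over $i$ and averaging over $h'$, we obtain
\begin{equation}\label{eq:ratio}
\Lambda\preceq4\Delta C_0D\,\E\Lambda\preceq C_1D\,\E\Lambda .
\end{equation}

\paragraph{The crossing time.}
Let $A$ consist of the clusters of $z_1,\dots,z_N$. Let $B$ consist of the clusters of $z_{(R-1)N+1},\dots,z_{RN}$. Their masses before scaling are $N$ and $2^{1-R}N$, which gives the stated sizes.

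A flood in the graph projects into the flood in the weighted chain. Each $z_i$ is a cut vertex, so the latter must cross $m=(R-2)N+1\ge RN/3$ copies in order. By the strong Markov property, these $m$ durations are independent and distributed as the crossing time of $\cN_J$. If their sum is less than $mT/2$, more than half of them are less than $T$. Lemma~\ref{lem:relay}(iv) gives
\begin{equation}\label{eq:delay}
\Prob\big(\tau(A,B)<RNT/6\big)\le2^m\,2^{-10m/2}\le\frac1{16}.
\end{equation}

\paragraph{Choice of parameters.}
Write $D(J)=2^{J+8}(2J+13)^2$. If $\nu\ge C_1D(0)$, take the largest $J$ with $C_1D(J)\le\nu$, and take $N=\lfloor\sqrt{\chi/\nu}\rfloor$. By \eqref{eq:gap} and \eqref{eq:ratio}, the law belongs to $\cD(\chi,\nu)$. Since $D(J+1)\le3D(J)$, we have $D\ge\nu/(3C_1)$. Also $k=O(\log(2\nu))$. Hence $NT\ge c\sqrt{\chi\nu}/\log(2\nu)$, and \eqref{eq:delay} is the required estimate. The bound on $n$ follows from $n\le5NM$ and $\log(M/2^R)=O((J+1)^2)$.

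If $\nu<C_1D(0)$, replace the relay by one fixed edge of conductance $1$. It has all the properties of Lemma~\ref{lem:relay} with $D=T=1$ and the identity permutation. Take $M=2^R$ and $N=\lfloor\sqrt{\chi/C_1}\rfloor$, which is positive for $\chi_0=C_1$. The graph is fixed, so the condition on $\nu$ holds. Equations \eqref{eq:gap} and \eqref{eq:delay} complete the proof, because $\nu$ is bounded by an absolute constant. \qed

\begin{lemma}[Relay]\label{lem:relay}
Let $T=2^Jk$ and $D=256kT$. The relay $\cN_J$ has the following properties.
\begin{enumerate}
\item[(i)] The non-terminal vertices have total mass at most $1$. For every $h$, the total conductance at each terminal is at most $1$. At any other vertex $v$, the total conductance is at most $3\mu(v)$, and each edge has conductance at most $\mu(v)$.
\item[(ii)] For every $h$ and $f$, $\ \sum_{v\ne\vin}\mu(v)(f(v)-f(\vin))^2\le D\,\cE(f)$.
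\item[(iii)] Some mass-preserving permutation fixes the terminals and maps $\cN_J(h)$ to $\cN_J(h+1)$ for every $h$.
\item[(iv)] Let $h_1,h_2,\dots$ be independent and uniform modulo $2^{J+2}$, and use $\cN_J(h_t)$ in round $t$. The flood from $\vin$ reaches $\vout$ in fewer than $T$ rounds with probability at most $2^{-10}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each part is proved by induction on the level $j$, with $k$ fixed.

\medskip\noindent\textbf{Proof of (i).}
The claim holds for $\cN_0$. In $\cN_{j+1}$ there are fewer than $2kK_j$ copies of $\cN_j$, each of mass at most $2\eta_j$. Their total mass is at most $1/2$, and $\vmid$ contributes another $1/2$.

A stage contributes conductance at most $(k-1)K_j\eta_j+\eta_j\le1/8$ at its first endpoint, and $\eta_j$ at its second. This gives the bounds at $\vin$, $\vmid$ and $\vout$. A lane vertex has mass $\eta_j$. It has total conductance at most $\eta_j$ from its copy, and at most two lane edges of conductance $\eta_j$. The remaining vertices satisfy the claim by scaling.

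\medskip\noindent\textbf{Proof of (ii).}
Along a path with conductances $c_e$, the Cauchy--Schwarz inequality bounds the squared difference of endpoint values by the energy times $\sum_e1/c_e$. For $\cN_0$ this sum is $k^2$ and the mass is at most $2$. So the inequality holds with $D_0=2k^2$.

Suppose that it holds for $\cN_j$ with constant $D_j$. In $\cN_{j+1}$, split the energy as $\cE=\cE_{\rm copies}+\cE_{\rm lanes}$. For a vertex $v$ in a copy, other than its entry terminal, let $p(v)\in\{\vin,\vmid\}$ be that entry terminal. Set $p(\vmid)=\vmid$ and $p(\vout)=\vout$. The induction hypothesis gives
\[
\|f-f\circ p\|_{L^2(\mu)}^2\le D_j\,\cE_{\rm copies}.
\]
The open lanes form a path of $2k$ edges through $\vin$, $\vmid$ and $\vout$. As the total mass is at most $2$,
\[
\|f\circ p-f(\vin)\|_{L^2(\mu)}^2\le\frac{4k}{\eta_j}\,\cE_{\rm lanes}=2^{j+8}k^2\,\cE_{\rm lanes}.
\]
The triangle and Cauchy--Schwarz inequalities now give
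\[
\|f-f(\vin)\|_{L^2(\mu)}^2
\le\Big(\sqrt{D_j\cE_{\rm copies}}+\sqrt{2^{j+8}k^2\cE_{\rm lanes}}\Big)^2
\le(D_j+2^{j+8}k^2)\,\cE .
\]
We may thus take $D_{j+1}=D_j+2^{j+8}k^2$. Summing gives $D_J\le2^{J+8}k^2=D$.

\medskip\noindent\textbf{Proof of (iii).}
Use the identity for $\cN_0$. For $\cN_{j+1}$, fix $\vin$, $\vmid$ and $\vout$. Send each copy on lane $g$ to the copy at the same stage and position on lane $g+1$, applying the permutation of $\cN_j$ inside it.

\medskip\noindent\textbf{Proof of (iv).}
Let $T_j=2^jk$. Call $h_1,\dots,h_T$ \emph{regular} if, for every $j<J$, no interval of at most $T_j$ rounds contains $k$ rounds with the same residue modulo $K_j$. Each $K_j$ divides $2^{J+2}$, so these residues are uniform. For a given level, starting round and residue, the probability of a violation is at most
\[
\binom{T_j}{k}K_j^{-k}\le(e/8)^k\le2^{-3k/2}.
\]
There are at most $T\sum_{j<J}K_j\le k2^{2J+3}$ choices. Since $k\le2^{k/2}$, the sequence fails to be regular with probability at most $2^{2J+3-k}=2^{-10}$.

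Fix a regular sequence. Consider walks that, in each round, stay in place or traverse one edge of the current network. We claim that every such walk from $\vin$ to $\vout$ in $\cN_j$, within rounds $1,\dots,T$, lasts at least $T_j$ rounds. This is clear for $j=0$.

A walk across $\cN_{j+1}$ crosses its two stages in disjoint time intervals. For a stage from $u$ to $v$, consider the part between the last visit to $u$ before reaching $v$ and the first visit to $v$. There are two cases.
\begin{itemize}
\item Its first edge belongs to a copy of $\cN_j$. It cannot return to $u$, so it must cross that copy to its exit terminal. By induction, this takes at least $T_j$ rounds.
\item Its first edge belongs to a lane $g$. It then stays in that lane and the copies attached to it until it reaches $v$. It must traverse all $k$ edges of the lane, in distinct rounds with $h_t\equiv g\pmod{K_j}$. By regularity, this takes more than $T_j$ rounds.
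\end{itemize}
The two stages therefore take at least $2T_j=T_{j+1}$ rounds.
\end{proof}

We use the standard existence of expanders of every size; see, for example, \cite{alon}, with complete graphs for small sizes. Precisely, there are absolute constants $d_0$ and $c_0\in(0,1]$ such that, for every $m\ge1$, some graph on $m$ vertices has maximum degree at most $d_0$ and satisfies $c_0\sum_x(f(x)-\bar f)^2\le\sum_{xy}(f(x)-f(y))^2$ for all $f$. Here $\bar f$ is the mean of $f$ and the last sum is over edges.

A \emph{realization} of a network with integer weights replaces each vertex $v$ by such an expander on a \emph{cluster} of $\mu(v)$ workers. It replaces each edge $uv$ by a matching of $c_{uv}$ edges between the two clusters. Each worker may meet at most three matching edges, so the maximum degree is at most $\Delta=d_0+3$.

\begin{lemma}[Realization]\label{lem:real}
Suppose that a network has positive integer weights. Suppose that, at each vertex $v$, the total conductance is at most $3\mu(v)$ and each edge has conductance at most $\mu(v)$. Then a realization exists.

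Moreover, let $H$ be a subnetwork with a vertex $\rho$, and suppose that for some $D'\ge1$ and all $F$,
\[
\sum_{v\in H}\mu(v)(F(v)-F(\rho))^2\le D'\cE_H(F).
\]
In any realization, let $\widehat\cE_H$ be the energy of the expanders and matchings that represent $H$. With $C_0=10/c_0$, every function $f$ on the workers of $H$ satisfies
\[
\min_{\alpha\in\mathbb R}\sum_x(f(x)-\alpha)^2\le C_0D'\,\widehat\cE_H(f).
\]
\end{lemma}

\begin{proof}
At each vertex, list the required endpoints edge by edge and assign them cyclically to the workers of its cluster. The conductance conditions ensure that each worker receives at most three endpoints, and at most one for any given edge. This gives a realization.

Let $F(v)$ be the mean of $f$ on cluster $v$, and let $W$ be the sum of squared deviations from these means. Split $\widehat\cE_H=\cE_{\rm int}+\cE_{\rm match}$. Expansion gives $W\le\cE_{\rm int}/c_0$. For a matching edge $xy$ between clusters $u$ and $v$,
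\[
(F(u)-F(v))^2\le3(F(u)-f(x))^2+3(f(x)-f(y))^2+3(f(y)-F(v))^2 .
\]
Summing over the matching edges gives $\cE_H(F)\le3\cE_{\rm match}+9W$. Therefore
\[
\sum_x(f(x)-F(\rho))^2=W+\sum_{v\in H}\mu(v)(F(v)-F(\rho))^2\le D'(3\cE_{\rm match}+10W)\le C_0D'\,\widehat\cE_H(f).\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}

Since $A$ and $B$ are disjoint, $\theta\le1/2$. Set
\[
\delta=\chi^{-1/8},\qquad \lambda=\frac{\theta\log^2\chi}{16000\,\chi},\qquad T=\left\lceil\frac{2000\,\chi}{\theta\log\chi}\right\rceil .
\]
Then $\lambda\le1/2$ and $(1-\lambda)^T\le\delta$. Suppose, for a contradiction, that $p=\Prob(\tau(A,B)>T)>\exp(-\chi^{1/4})$. Let $Q$ be the law conditioned on this event. Below, $\Lambda$ is a fresh sample from the original law, and $\E_\Lambda$ averages over it.

\paragraph{Conditioning has a small cost.}
Let $H_t(S)$ be the probability that a flood started from $S$ avoids $B$ for $T-t$ rounds. It is zero if $S$ meets $B$. Write $S^\Lambda$ for $S$ together with its neighbors in $\Lambda$. Under $Q$, given the first $t$ rounds, the next sample has density
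\[
r_t(S_t,\Lambda)=\frac{H_{t+1}(S_t^\Lambda)}{H_t(S_t)}
\]
with respect to the original law. The product of these densities over $t<T$ equals $1/p$, $Q$-almost surely. Taking logarithms and using $\E_\Lambda r_t=1$ gives
\[
\sum_{t<T}\E_Q\E_\Lambda\,[r_t\log r_t-r_t+1]=\log(1/p)\le\chi^{1/4}.
\]
The function $r\log r-r+1$ is nonnegative, and it is at least $1/7$ on $[0,1/2]$. For fixed $\Lambda$, define $d_t(\Lambda)=Q(r_t(S_t,\Lambda)<1/2)$. Then
\begin{equation}\label{eq:budget}
\sum_{t<T}\E_\Lambda d_t(\Lambda)\le7\chi^{1/4}.
\end{equation}

\paragraph{A one-step inequality.}
Let $q_t(v)=Q(v\in S_t)$. We have $q_{t+1}(v)-q_t(v)=\E_\Lambda g_t(v,\Lambda)$, where
\[
g_t(v,\Lambda)=\E_Q\big[r_t(S_t,\Lambda)\,\mathbf 1\{v\in S_t^\Lambda\setminus S_t\}\big]\ge0 .
\]
If $w$ is a neighbor of $v$ in $\Lambda$, then
\begin{equation}\label{eq:onestep}
2g_t(v,\Lambda)\ge Q(w\in S_t,\ v\notin S_t)-d_t(\Lambda)\ge q_t(w)-q_t(v)-d_t(\Lambda).
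\end{equation}

Put $a_t=\lambda(1-\lambda)^t$, and define
\[
U(v)=\delta+\sum_{t<T}a_tq_t(v),\qquad d(\Lambda)=\sum_{t<T}a_td_t(\Lambda),\qquad
X_v(\Lambda)=\frac2{U(v)}\sum_{t<T}a_tg_t(v,\Lambda).
\]
Summation by parts gives
\[
\sum_{t<T}a_t\big(q_{t+1}(v)-q_t(v)\big)\le\frac\lambda{1-\lambda}\big(U(v)-\delta\big)+\lambda(1-\lambda)^{T-1}\le2\lambda U(v).
\]
Together with \eqref{eq:budget}, this shows that
\begin{equation}\label{eq:means}
\E_\Lambda X_v\le4\lambda,\qquad \E_\Lambda d\le7\lambda\chi^{1/4}.
\end{equation}
Now multiply \eqref{eq:onestep} by $a_t$, sum over $t$, and use $U(v)\ge\delta$. For neighbors $v,w$ in $\Lambda$,
\begin{equation}\label{eq:harnack}
\frac{U(w)}{U(v)}\le1+X_v(\Lambda)+\frac{d(\Lambda)}\delta .
\end{equation}

\paragraph{The test function.}
Let $f=\log U$. On $B$ we have $U=\delta$. On $A$ we have $U=\delta+1-(1-\lambda)^T\ge1$. Pairing at least $\theta n$ workers of $A$ with distinct workers of $B$ gives
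\begin{equation}\label{eq:variance}
\|\pi f\|^2\ge\frac{\theta n}2\log^2(1/\delta)=\frac{\theta n\log^2\chi}{128}.
\end{equation}

For $x,y\ge0$ we have $\log(1+x+y)\le\sqrt x+y$. Thus, for an edge with $f(w)\ge f(v)$, inequality \eqref{eq:harnack} gives $(f(w)-f(v))^2\le2X_v+2(d/\delta)^2$. Charge each edge to an endpoint with the smaller value of $f$. Every weighted degree $\Lambda_{vv}$ is at most $1$, so
\[
f^\top\Lambda f\le2\sum_vX_v(\Lambda)+2n\big(d(\Lambda)/\delta\big)^2 .
\]

By \eqref{eq:means} and Markov's inequality, each of the bounds
\[
\sum_vX_v\le20\lambda n,\qquad d\le35\lambda\chi^{1/4}
\]
fails with probability at most $1/5$. The gap condition holds with probability at least $1/2$. Hence some $\Lambda$ satisfies all three, and for this sample
\[
\frac{\|\pi f\|^2}\chi\le f^\top\Lambda f\le40\lambda n+2450\,\lambda^2\chi^{3/4}n\le41\lambda n .
\]
The last step uses $\theta\le1/2$ and $\chi^{-1/4}\log^2\chi\le64/e^2$. By the choice of $\lambda$, this contradicts \eqref{eq:variance}, since $41/16000<1/128$. \qed

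\section{Proofs of Propositions \ref{prop:avg} and \ref{prop:opt}}\label{app:alg}

\paragraph{Proof of Proposition \ref{prop:avg}(i).}
Apply Proposition~\ref{prop:lower} with $R=\lfloor\log_2(1/\varepsilon)\rfloor-4$. Then $R\ge3$ and $R\ge\frac38\log_2(1/\varepsilon)$. Let $\theta=|A|/n\ge1/5$. Give every worker in $A$ the same uniformly random sign $\xi$, and give all other workers the input $0$. Then $\bar x=\theta\xi$ and $\|\pi x\|^2\le\theta n$.

Suppose that the protocol stops before the time bound in Proposition~\ref{prop:lower}. With probability at least $15/16$, the crossing has not occurred. Conditional on any such sequence of graphs, the outputs in $B$ are independent of $\xi$. Each then has mean squared error at least $\theta^2$. The expected relative error is therefore at least
\[
\frac{15}{16}\cdot\frac{|B|\theta^2}{\theta n}\ge\frac{15}{16}\cdot\frac{2^{1-R}}{25}>2^{-R-4}\ge\varepsilon .
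\]
The accuracy guarantee fails for at least one of the two signs. \qed

\paragraph{Proof of Proposition \ref{prop:avg}(ii).}
This is the standard accelerated analysis \cite{gower,even}, included for completeness. The iteration preserves averages and commutes with adding a constant, so assume that $\bar x=0$. Let $P$ be the pseudoinverse of $\E\Lambda$, and write $\|z\|_P^2=z^\top Pz$. We have
\[
P\preceq\chi I,\qquad \Lambda^2\preceq\Lambda,\qquad \E[\Lambda P\Lambda]\preceq\nu\,\E\Lambda .
\]
The last inequality holds because $\Lambda\preceq\nu\E\Lambda$ implies $\Lambda^{1/2}P\Lambda^{1/2}\preceq\nu I$.

Set $V_t=\|x^t\|^2+\chi^{-1}\|z^t\|_P^2$. Condition on the first $t$ rounds, omit the index $t$, and put $w=(1-a)z+ay$. Then
\begin{align*}
\E\|x^{t+1}\|^2&\le\|y\|^2-y^\top(\E\Lambda)y,\\
\chi^{-1}\E\|z^{t+1}\|_P^2&\le(1-a)\chi^{-1}\|z\|_P^2+a\|y\|^2-2a\langle w,y\rangle+y^\top(\E\Lambda)y .
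\end{align*}
The definition of $y$ gives $aw=y-(1-a)x$. Adding the two inequalities,
\[
\E V_{t+1}\le(1-a)\big(\chi^{-1}\|z\|_P^2+2\langle x,y\rangle-\|y\|^2\big)\le(1-a)V_t .
\]
Since $V_0\le2\|x^0\|^2$, we conclude that $\E\|x^t\|^2\le2e^{-at}\|x^0\|^2$. \qed

\paragraph{Proof of Proposition \ref{prop:opt}.}
Apply Proposition~\ref{prop:lower} with $R=3$, and let $T$ be its time bound. Pass to subsets so that $|A|=|B|=\theta n$ with $\theta\ge1/20$. This can only increase crossing times.

For $x=(x_1,x_2,\dots)\in\ell^2$, use the convention $x_0=1$ and set
\[
f_i(x)=\frac12\|x\|^2+\frac{\kappa-1}4\sum_{j\in I_i}(x_j-x_{j+1})^2 .
\]
Here $I_i$ is the set of even $j\ge0$ for $i\in A$, the set of odd $j\ge1$ for $i\in B$, and the empty set otherwise. The terms in each sum involve disjoint coordinates, so $f_i$ is $1$-strongly convex and $\kappa$-smooth.

The optimality equations for the average give $x_j^\star=e^{-sj}$, where $s>0$ satisfies
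\[
s^2\le2\cosh s-2=\frac2{\theta(\kappa-1)}\le\frac{40}{\kappa-1}.
\]
Any $x$ supported on the first $m$ coordinates therefore has $\|x-x^\star\|^2\ge e^{-2sm}\|x^\star\|^2\ge\varepsilon\|x^\star\|^2$.

Let $\rho_0=0$. For odd $j$, let $\rho_j$ be the first time that a flood started from $A$ at time $\rho_{j-1}$ reaches $B$. For even $j$, exchange the roles of $A$ and $B$. A gradient can increase the largest nonzero index of a vector from $j$ to $j+1$ only at a worker in $A$ when $j$ is even, and only at a worker in $B$ when $j$ is odd. It never increases that index by more than one. By induction, all vectors held before time $\rho_j$ are supported on the first $j$ coordinates.

The increments $\rho_j-\rho_{j-1}$ are independent by the strong Markov property. Each is less than $T$ with probability at most $1/16$, by Proposition~\ref{prop:lower} and time reversal. Hence
\[
\Prob(\rho_m<mT/2)\le2^m\,16^{-m/2}=2^{-m},
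\]
which proves the claim. \qed

\end{document}
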